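# The cost of unknown variances in testing high-dimensional correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis about a $p\times p$ correlation matrix is a covariance hypothesis with $p$ unknown scale parameters. We determine how many observations these parameters cost. Let the data be linear transforms of independent, not necessarily identically distributed, components with kurtosis at most $\kappa$, where $6\le\kappa\le p^{1/5}$ and $p$ is large, and let the matrices under test have eigenvalues in $[1/2,2]$. The minimax sample size for detecting a squared Frobenius distance $\delta p$, $\delta\le1/100$, is of order $1/\delta$ for covariance matrices, but of order $1/\delta+\kappa\log p$ for correlation matrices. This holds for any fixed number of populations. Below a constant multiple of $\kappa\log p$, no test has nontrivial worst-case power for the identity null, even at squared distance $p/100$. The upper bound comes from a new statistic that needs no component model. Under a uniform integrability and nondegeneracy condition, which permits unbounded spectral norms, a half-sampling version of the test has asymptotically exact level and explicit power whenever $\kappa\log(pn)=o(n)$, where $n$ is the smallest sample size.

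*MSC2020 subject classifications.* Primary 62H15; secondary 62C20, 62H10.

*Key words and phrases.* Correlation matrices, dense alternatives, moment matching, sample complexity, U-statistics.

## 1. Introduction

Suppose that independent samples are drawn from $K$ populations in $\mathbb R^p$, where $K$ is fixed and $p\ge2$. Population $\ell$ has generic vector $z^{(\ell)}$, mean $\mu_\ell$, covariance matrix $\Sigma_\ell$ with positive diagonal, and correlation matrix
$$R_\ell=[\operatorname{diag}(\Sigma_\ell)]^{-1/2}\,\Sigma_\ell\,[\operatorname{diag}(\Sigma_\ell)]^{-1/2}.$$
Its sample size is $n_\ell$, and $n=\min_\ell n_\ell$. We study $H_{01}:R_1=R_*$ when $K=1$, and $H_{0K}:R_1=\cdots=R_K$ when $K\ge2$. The means and variances are unknown and may differ between populations.

### 1.1. Existing literature

For fixed $p$, these problems go back to Kullback (1967), Aitkin (1969) and Jennrich (1970); see Sattler and Pauly (2022) for a recent treatment. The limit law of Kullback's one sample statistic depends on $R_*$. Zheng, Cheng, Guo and Zhu (2019) read this as a sign that correlation matrices are harder to test than covariance matrices.

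The high-dimensional theory has so far shown no corresponding loss of power. For covariance matrices, the U-statistics of Chen, Zhang and Zhong (2010) and Li and Chen (2012) need no relation between $p$ and $n$. Cai and Ma (2013) showed that the critical squared Frobenius distance from the identity is of order $p/n$. For correlation matrices, Zheng et al. (2019) constructed one, two and multiple sample tests and gave a lower bound of the same order. They assume i.i.d. components, bounded spectral norms and $p/n_\ell\to y_\ell\in(0,\infty)$. Related structural tests appear in Zou et al. (2024+), and sparse alternatives are treated by Cai and Zhang (2016).

More is known when the null hypothesis is independence of the coordinates; see Schott (2005), Gao et al. (2017) and Heiny, Hu and Seo (2026). In that case Chen, Pan and Wang (2026) remove all restrictions on $p/n$ for sufficiently light tails. Hansen, Ploberger and Tong (2026) prove that, for $p/n\to y$, estimating the variances costs no local power against dense Gaussian alternatives.

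This leaves two questions. Do the unknown variances ever have a cost that no test can avoid? And how far can correlation tests be freed from restrictions on the dimension, the spectrum and the distribution?

### 1.2. Our contributions

For $\kappa\ge3$, let $\mathcal C(\kappa)$ be the class of laws of
$$z=\mu+Aw .$$
Here $A$ is any matrix with $p$ nonzero rows, and the entries of $w$ are independent with mean $0$, variance $1$ and fourth moment at most $\kappa$.

**(I)** We find the minimax sample size for detecting a squared Frobenius distance $\delta p$ in $\mathcal C(\kappa)$. For eigenvalues in $[1/2,2]$, large $p$, $6\le\kappa\le p^{1/5}$ and $\delta\le1/100$,
$$n_{\rm cov}\asymp\frac1\delta,\qquad\qquad n_{\rm cor}\asymp\frac1\delta+\kappa\log p \tag{1.1}$$
for every fixed $K$ (Theorems 2.5 and 3.2). The ratio is unbounded for fixed $\kappa$ and $\delta$, and it is polynomial in $p$ when $\kappa=p^{1/5}$.

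**(II)** In this setting the loss is all or nothing. For $n\ge C\kappa\log p$, the critical squared distance is of order $p/n$, as for covariance matrices. For $n\le c\kappa\log p$, no test separates $R_1=I_p$ from alternatives whose distance is of the order of the diameter of the parameter space (Theorem 2.4).

**(III)** We construct a statistic for general populations. Under a bound on the marginal kurtosis, it obeys a finite-sample comparison with the U-statistic formed from the true influence function of the sample correlation matrix (Theorem 2.1). Under Assumption (c) below, and when $\kappa\log(pn)=o(n)$, we obtain asymptotically exact level and the limiting power. Four uniformly integrable moments can suffice, strong factors are allowed, and the populations may have different distributions.

We use several ideas from elsewhere. Unbiased estimation of a Taylor polynomial around a pilot value is a known method of bias reduction; see Jiao and Han (2020), Zhou, Li and Zhang (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). Our contribution there is to control all terms in the Frobenius norm of their covariance operators, which is the scale relevant to testing. Sign randomization of quadratic statistics under arbitrary covariances was studied for means by Wang and Xu (2022). The moment matching in our lower bound follows Wu and Yang (2019), who studied estimation of support size. Diakonikolas and Kane (2021) showed that contamination makes covariance testing much harder, whereas our data are uncontaminated.

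Section 2 treats one sample, and Section 3 treats several. The proofs are in the Appendices. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_r$ denote the Frobenius, spectral and $L^r$ norms. Unless stated otherwise, the constants $c$ and $C$ depend on $K$ only.

## 2. Test statistics for one sample testing problem

Section 2.1 defines the test. Section 2.2 gives its null distribution, and Section 2.3 gives its power and the lower bounds.

### 2.1. Test statistics

Put $L=\lceil\log(pn)\rceil$, and choose an integer $m\ge2$ with $32Lm\le n$. The statistic is built in three stages.

*Pilot scaling.* Arrange the first $16Lm$ observations in pairs. For coordinate $j$, split the $8Lm$ values $(z_{j,2s}-z_{j,2s-1})^2/2$ into $8L$ groups of size $m$. Let $\hat s_j$ be the median of the group means. Divide coordinate $j$ of all remaining observations by $\hat s_j^{1/2}$. If some $\hat s_j$ is zero, set all statistics to zero.

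*Blocks.* Let $N_1$ be the largest even integer with $mN_1\le n_1-16Lm$. Form $N_1$ blocks of $m$ rescaled observations, and let $S_1,\dots,S_{N_1}$ be their unbiased sample covariance matrices.

*Polynomial standardization.* For a symmetric matrix $M$, define
$$q(u)=\sum_{k=0}^L\binom{-1/2}{k}(u-1)^k,\qquad F(M)=\big(M_{ij}\,q(M_{ii})\,q(M_{jj})\big)_{i,j=1}^p .$$
For a polynomial $f(M)$, let $U[f]$ be its U-statistic. That is, replace each monomial $M_{i_1j_1}\cdots M_{i_rj_r}$ by the average of $(S_{a_1})_{i_1j_1}\cdots(S_{a_r})_{i_rj_r}$ over distinct $a_1,\dots,a_r$. If $f$ has several matrix arguments, each argument uses its own collection of blocks.

The test statistic is
$$T_{n,1}=U\big[\|F(M)-R_*\|_F^2\big].$$
To calibrate it, split the blocks uniformly at random into two equal halves, assign these to arguments $M_+$ and $M_-$, and put
$$T^*_{n,1}=U\big[\tfrac14\|F(M_+)-F(M_-)\|_F^2\big].$$
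Let $\hat c_\alpha$ be the $1-\alpha$ quantile of $T_{n,1}^*$ given the data. We reject when $T_{n,1}>\hat c_\alpha$.

Although $T_{n,1}$ has degree $4L+2$, it can be computed in $O(p^2N_1L^2)$ operations. For each $(i,j)$, the sums needed are coefficients of $\prod_a\{1+u(S_a)_{ij}+v(S_a)_{ii}+w(S_a)_{jj}\}$.

### 2.2. Null distribution

We give the notation and assumptions for general $K$. Suppressing $\ell$, let $x=[\operatorname{diag}(\Sigma)]^{-1/2}(z-\mu)$ and
$$\mathcal L(Y)=Y-\tfrac12\{\operatorname{diag}(Y)R+R\operatorname{diag}(Y)\},\qquad\psi=\mathcal L(xx^T-R)=\mathcal L(xx^T).$$
Thus $\psi$ is the influence function of the sample correlation matrix. Let $\Gamma_\ell$ be the covariance matrix of $\operatorname{vec}\psi^{(\ell)}$, and put $\tau=\min_\ell\|\Gamma_\ell\|_F$.

For a random matrix $Y$ with independent copy $Y'$, set $\mathcal N(Y)=(\mathrm E\langle Y,Y'\rangle^2)^{1/4}$. Let $\nu$ be the maximum over the populations of
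$$\|R\|_F+\mathcal N(xx^T-R)+\mathcal N\{\operatorname{diag}(xx^T-R)\,R\}.$$

In asymptotic statements $n\to\infty$, and $p$, $\kappa$, $m$ and the populations may depend on $n$.

**Assumption (a).** $\mathrm E(x_j^{(\ell)})^4\le\kappa$ for all $j$ and $\ell$, and $C_0\kappa\le m\le n/(32L)$. Here $C_0$ is a sufficiently large absolute constant.

**Assumption (b).** $\varepsilon_n:=m^{-1/2}+(mL/n)^{1/2}\to0$.

A block size satisfying (a) and (b) exists whenever $\kappa\log(pn)=o(n)$. For bounded $\kappa$, one may take $m=\lceil(n/L)^{1/2}\rceil$.

**Assumption (c).** $\nu^2=O(\tau)$, and the variables $\langle\psi,\psi'\rangle^2/\tau^2$ are uniformly integrable. Here $\psi$ and $\psi'$ are independent and come from any two, possibly equal, populations.

Let $\psi_s$ be the value of $\psi$ at observation $s$. For a matrix $\Delta$ and weights $\gamma=(\gamma_s)$, define
$$Q(\Delta,\gamma)=\|\Delta\|_F^2+2\sum_s\gamma_s\langle\Delta,\psi_s\rangle+\sum_{s\ne t}\gamma_s\gamma_t\langle\psi_s,\psi_t\rangle .$$
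For one sample, put $\Delta=R_1-R_*$, and let $T^\circ_{n,1}=Q(\Delta,\gamma)$ with $\gamma_s=1/n$. Computing this oracle statistic would require the true means, variances and correlations.

**Theorem 2.1.** *Suppose that Assumption (a) holds, and put $\rho_n=\nu^2/n+\nu\|\Delta\|_F/\sqrt n$. There is an event $\mathcal E$ of probability at least $1-1/n$ such that*
$$\big\|(T_{n,1}-T_{n,1}^\circ)1_{\mathcal E}\big\|_2\le C\varepsilon_n\rho_n,\qquad\big\|T^\circ_{n,1}-\|\Delta\|_F^2\big\|_2\le C\rho_n .$$

In particular, no centering term has to be estimated. Let $G$ be a centered Gaussian matrix with covariance $\Gamma_1/n$, and put
$$W=\|\Delta+G\|_F^2-\mathrm E\|G\|_F^2,\qquad W_0=\|G\|_F^2-\mathrm E\|G\|_F^2 .$$

**Theorem 2.2.** *Under Assumptions (a)–(c) and $H_{01}$, for every fixed $\alpha\in(0,1)$,*
$$\sup_t|P(T_{n,1}\le t)-P(W_0\le t)|\to0,\qquad P(T_{n,1}>\hat c_\alpha)\to\alpha .$$

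The next result gives direct conditions for Assumption (c).

**Proposition 2.1.** *Let $p\to\infty$, and let the $\|R_\ell\|_F$ be of the same order. Suppose that the variables $(u^Tx^{(\ell)})^4$ with $u^TR_\ell u=1$ are uniformly integrable. Suppose also that each population satisfies one of the following conditions:*

1. *$\|R\|/\|R\|_F\to0$;*
2. *for a fixed $c_1>0$, $\lambda_{\min}(R)\ge c_1$ and $\operatorname{Var}(x^TBx)\ge c_1\operatorname{tr}(BRBR)$ for all symmetric $B$.*

*Then the marginal kurtoses are bounded, $\nu^2\asymp\tau\asymp\operatorname{tr}(R_1^2)$, and Assumption (c) holds.*

**Remark 2.1.** In $\mathcal C(\kappa)$, uniform integrability of the fourth powers of the components passes to all standardized projections. To see this, split each component into a centered bounded part and a part that is small in $L^4$, and apply Rosenthal's inequality to each sum. Hence the model of Zheng et al. (2019) is covered, now for $p\to\infty$ with $\log p=o(n)$. The variance bound in condition 2 holds in $\mathcal C(\kappa)$ if the component kurtoses are bounded away from one. That condition places no limit on the number or strength of the factors.

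### 2.3. Power properties and optimality

Let $w_\alpha$ be the $1-\alpha$ quantile of $W_0$.

**Theorem 2.3.** *Under Assumption (a), the power tends to one if $n\|\Delta\|_F^2/\nu^2\to\infty$. Under Assumptions (a)–(c),*
$$P(T_{n,1}>\hat c_\alpha)-P(W>w_\alpha)\to0 .$$

**Corollary 2.1.** *Suppose that Assumptions (a) and (b) hold, $p\to\infty$ and $\|R_1\|$ is bounded. If the population has independent components with uniformly integrable fourth powers, then the power is*
$$\Phi\Big(\frac{n\|R_1-R_*\|_F^2}{2\operatorname{tr}(R_1^2)}-\Phi^{-1}(1-\alpha)\Big)+o(1).$$

We now show that the restriction on the dimension in Assumption (a) is unavoidable. Let $\mathcal P_0$ consist of the laws in $\mathcal C(\kappa)$ with $R=I_p$. Let $\mathcal P_1$ consist of those for which $R$ has eigenvalues in $[1/2,2]$ and $\|R-I_p\|_F^2\ge p/100$. With these eigenvalues, $\|R-I_p\|_F^2$ is never larger than $p$.

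**Theorem 2.4.** *There is an absolute constant $c_0>0$ with the following property. If $p\to\infty$, $6\le\kappa\le p^{1/5}$ and $n\le c_0\kappa\log p$, then every sequence of tests $\phi$ based on $n$ observations satisfies*
$$\inf_{P\in\mathcal P_1}\mathrm E_P\phi\ \le\ \sup_{P\in\mathcal P_0}\mathrm E_P\phi+o(1).$$

The proof is in Appendix C. Its skeleton is as follows.

*Skeleton of Step 1.* A *masked* coordinate is large with probability $t\ge3/\kappa$ and tiny otherwise. Its correlations are determined by its large values, so its tiny values may be dependent on other coordinates under the null. If the sample contains none of its large values, it looks like a Gaussian coordinate with small variance.

*Skeleton of Step 2.* We let the tiny values load on one of two sets of latent factors. Moment matching in $t$ makes the two sets almost equally frequent among coordinates that show a given pattern of large values. One set is overrepresented among coordinates that show none.

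*Skeleton of Step 3.* This excess imitates a real, weak dependence among all the Gaussian coordinates. We couple the latent Wishart matrices of the two models so that the likelihoods agree to first order, and then bound the remainder.

Define $n_{\rm cor}$ to be the least $n$ with the following property. For every correlation matrix $R_*$ with eigenvalues in $[1/2,2]$, some test of
$$R_1=R_*\qquad\text{against}\qquad\|R_1-R_*\|_F^2\ge\delta p$$
has both error probabilities at most $0.1$, uniformly over the laws in $\mathcal C(\kappa)$ whose correlation matrices have eigenvalues in $[1/2,2]$. Define $n_{\rm cov}$ by replacing correlation matrices with covariance matrices throughout.

**Theorem 2.5.** *There are absolute constants $p_0,c,C>0$ such that, for $p\ge p_0$, $6\le\kappa\le p^{1/5}$ and $0<\delta\le1/100$,*
$$\frac c\delta\le n_{\rm cov}\le\frac C\delta,\qquad c\Big(\frac1\delta+\kappa\log p\Big)\le n_{\rm cor}\le C\Big(\frac1\delta+\kappa\log p\Big).$$

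The rate for $n_{\rm cov}$ is essentially that of Cai and Ma (2013). We include it to have both rates in the same class.

**Remark 2.2.** The barrier needs both unknown variances and non-Gaussian data. The dimension enters the proof of Theorem 2.1 only through the pilot. If the variances are known to within 10%, one can omit the pilot and take $L=\lceil\log n\rceil$.

For Gaussian data with eigenvalues of $R$ in $[1/2,2]$, the sign vector of a difference of two observations is sub-Gaussian (Barber and Kolar, 2018), with covariance entries $(2/\pi)\arcsin r_{ij}$. The covariance argument of Appendix D then needs only $O(1/\delta)$ observations.

**Remark 2.3.** The lower bound is proved at $R_*=I_p$. It uses components with different laws and a rectangular matrix $A$. We claim no barrier for the submodel with i.i.d. components. The constants have not been optimized, and we make no claim about small-sample performance.

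## 3. Extensions to two and multiple sample testing problems

### 3.1. Test statistics and their distributions

Let $K\ge2$. Apply the pilot and block construction to each sample separately, with the same $L$ and $m$. Population $\ell$ then has $N_\ell$ blocks, which are assigned to the argument $M_\ell$. Split each collection of blocks independently into random halves, and put
$$T_{n,K}=\sum_{\ell<\ell'}U\big[\|F(M_\ell)-F(M_{\ell'})\|_F^2\big],$$
$$T^*_{n,K}=\sum_{\ell<\ell'}U\big[\tfrac14\|F(M_{\ell+})-F(M_{\ell-})-F(M_{\ell'+})+F(M_{\ell'-})\|_F^2\big].$$
Let $\hat c_\alpha$ be the conditional $1-\alpha$ quantile of $T^*_{n,K}$, and set $\Theta=\sum_{\ell<\ell'}\|R_\ell-R_{\ell'}\|_F^2$.

For independent $G_\ell\sim N(0,\Gamma_\ell/n_\ell)$, define
$$W=\sum_{\ell<\ell'}\big\{\|R_\ell-R_{\ell'}+G_\ell-G_{\ell'}\|_F^2-\mathrm E\|G_\ell-G_{\ell'}\|_F^2\big\}.$$
Let $W_0$ be the same expression without the terms $R_\ell-R_{\ell'}$, and let $w_\alpha$ be its $1-\alpha$ quantile.

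**Theorem 3.1.** *(i) Under Assumption (a), there is an event $\mathcal E$ of probability at least $1-K/n$ such that*
$$\|(T_{n,K}-\Theta)1_{\mathcal E}\|_2\le C\big(\nu^2/n+\nu\sqrt{\Theta/n}\big).\tag{3.1}$$
*The power tends to one if $n\Theta/\nu^2\to\infty$.*

*(ii) Under Assumptions (a)–(c), $P(T_{n,K}>\hat c_\alpha)-P(W>w_\alpha)\to0$. In particular, the level tends to $\alpha$ under $H_{0K}$.*

The sample sizes need not be balanced.

### 3.2. Optimality

Define $n_{\rm cor}$ and $n_{\rm cov}$ as before, now for $K$ samples of size $n$ and the problem of testing $\Theta=0$ against $\Theta\ge\delta p$.

**Theorem 3.2.** *Theorem 2.5 holds for every fixed $K\ge2$, with constants depending on $K$. Under the conditions of Theorem 2.4 on $p$, $\kappa$ and $n_1$, no test has nontrivial worst-case power against $\Theta\ge p/100$, however large the other samples are.*

## Appendix A: Comparison with the oracle statistic

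**Lemma A.1.** *$\mathcal N$ is a norm. It is invariant under transposition and equals $\|\cdot\|_F$ on constant matrices. If $Y$ and $Z$ are independent and $\circ$ is the entrywise product, then*
$$\|\langle Y,Z\rangle\|_2\le\mathcal N(Y)\mathcal N(Z),\qquad\mathcal N(Z\circ Y)\le\max_{i,j}\|Z_{ij}\|_2\ \mathcal N(Y).$$
*An average of $m$ independent copies of a centered $Y$ has norm $\mathcal N(Y)/\sqrt m$. A linear map multiplies $\mathcal N$ by at most its operator norm.*

*Proof.* Put $\mathbf M_Y=\mathrm E\operatorname{vec}(Y)\operatorname{vec}(Y)^T$. Then $\mathcal N(Y)^2=\|\mathbf M_Y\|_F$, so $\mathcal N(Y)$ is the Schatten 4-norm of the map $B\mapsto\langle B,Y\rangle\in L^2$. Moreover, $\mathrm E\langle Y,Z\rangle^2=\langle\mathbf M_Y,\mathbf M_Z\rangle$ and $\mathbf M_{Z\circ Y}=\mathbf M_Z\circ\mathbf M_Y$. The entries of $\mathbf M_Z$ are bounded by $\max\mathrm EZ_{ij}^2$. All the claims follow. ∎

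In particular, $\mathcal N(\psi)\le\nu$. The summands of $Q$ that involve different index sets are uncorrelated. Writing $|\cdot|$ for the Euclidean norm, we therefore have
$$\|Q(\Delta,\gamma)-Q(\Delta,\gamma')\|_2\le C|\gamma-\gamma'|\big\{\nu\|\Delta\|_F+\nu^2(|\gamma|+|\gamma'|)\big\}.\tag{A.1}$$

The next proposition covers all our statistics, including the resampled ones.

**Proposition A.1.** *Suppose that Assumption (a) holds. Fix at most four disjoint collections of blocks, indexed by $u$. Collection $u$ has $N'_u$ blocks, which are either all or half of the blocks of a population $\ell(u)$. Let $|c_u|\le1$, let $B$ be a constant matrix, and put $\Delta=\sum_uc_uR_{\ell(u)}-B$. Set $\gamma_s=c_u/(mN_u')$ for observations in collection $u$, and $\gamma_s=0$ for all others.*

*There is an event $\mathcal E$, determined by the pilots alone, with $P(\mathcal E)\ge1-K/n$ and*
$$\Big\|\Big\{U\Big[\big\|\textstyle\sum_uc_uF(M_u)-B\big\|_F^2\Big]-Q(\Delta,\gamma)\Big\}1_{\mathcal E}\Big\|_2\le C\varepsilon_n\Big(\frac{\nu^2}n+\frac{\nu\|\Delta\|_F}{\sqrt n}\Big).$$

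*Proof.* Since $32Lm\le n$, we have $N'_u\ge8L\ge4L+2$ and $mN'_u\ge n/5$.

*Step 1: the pilot.* Each halved squared difference has mean $\Sigma_{jj}$ and variance at most $\kappa\Sigma_{jj}^2$. If $C_0\ge400$, a group mean is within 10% of $\Sigma_{jj}$ with probability at least $3/4$. By Hoeffding's inequality, the median is within 10% with probability at least $1-e^{-L}$.

Let $\mathcal E$ be the event that this holds for all coordinates and populations. Then $P(\mathcal E)\ge1-K/n$, and on $\mathcal E$ we have $\sigma_j:=\Sigma_{jj}/\hat s_j\in[7/8,9/8]$. From now on we condition on pilots in $\mathcal E$.

Write
$$q_j(e):=\sigma_j^{1/2}q\{\sigma_j(1+e)\}=\sum_kb_{jk}e^k .$$
For complex $|e|\le1/9$, we have $|\sigma_j(1+e)-1|\le1/4$. Hence $|q_j(e)|\le2$ and $|q_j(e)-(1+e)^{-1/2}|\le4^{-L}\le1/n$. Cauchy's estimates give
$$|b_{jk}|\le2\cdot9^k,\qquad|b_{j0}-1|\le1/n,\qquad|b_{j1}+\tfrac12|\le9/n .\tag{A.2}$$

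*Step 2: expansion at the truth.* Put $D=\operatorname{diag}(\sigma_j^{1/2})$, and write $S_a=D(R+Z_a)D$. The $Z_a$ are i.i.d. and centered. With sums taken over block $a$,
$$Z_a=\frac1m\sum_s(x_sx_s^T-R)-V_a,\qquad V_a=\frac1{m(m-1)}\sum_{s\ne t}x_sx_t^T .$$
The covariance of the $(i,j)$ and $(k,l)$ entries of $V_a$ is $(r_{ik}r_{jl}+r_{il}r_{jk})/\{m(m-1)\}$. By Lemma A.1, both $\mathcal N(V_a)$ and $\mathcal N\{\operatorname{diag}(V_a)R\}$ are at most $C\|R\|_F/m$. Therefore
$$\mathcal N(Z_a)+\mathcal N\{\operatorname{diag}(Z_a)R\}\le C\nu/\sqrt m,\qquad\mathrm E(Z_a)_{jj}^2\le2\kappa/m .\tag{A.3}$$

We have the polynomial identity
$$F\{D(R+Z)D\}_{ij}=(r_{ij}+Z_{ij})\,q_i(Z_{ii})\,q_j(Z_{jj}).$$
Its part of degree $k$ in $Z$ is
$$r_{ij}\sum_{s+t=k}b_{is}b_{jt}Z_{ii}^sZ_{jj}^t+Z_{ij}\sum_{s+t=k-1}b_{is}b_{jt}Z_{ii}^sZ_{jj}^t .$$
Let $Y_k$ be the multilinear matrix kernel obtained by taking the $k$ factors of each term from $k$ different blocks.

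For $k\ge1$, each of its $2k+1$ terms is the entrywise product of an independent multiplier with one of $Z_a$, $\operatorname{diag}(Z_a)R$ and $R\operatorname{diag}(Z_a)$. The entries of the multiplier have $L^2$ norm at most $4\cdot9^k(2\kappa/m)^{(k-1)/2}$. Lemma A.1 and (A.3) yield
$$\mathcal N(Y_k)\le\frac{C\nu}{\sqrt m}\Big(\frac{C\kappa}m\Big)^{(k-1)/2},\qquad k\ge1 .\tag{A.4}$$

Let $\bar\psi_a$ be the mean of $\psi_s$ over block $a$. Then $\mathcal L(Z_a)=\bar\psi_a-\mathcal L(V_a)$, so (A.2) gives
$$\|Y_0-R\|_F\le C\nu/n,\qquad\mathcal N(Y_1-\bar\psi_a)\le C\nu/m .\tag{A.5}$$

*Step 3: the higher-order terms.* The operation $U$ commutes with the substitution $M=D(R+Z)D$, as one sees by expanding products over distinct blocks. Put $\tilde\Delta=\sum_uc_uY_0^{(u)}-B$. The statistic is then the sum of $\|\tilde\Delta\|_F^2$, the averages of $2c_u\langle\tilde\Delta,Y_k^{(u)}\rangle$ for $k\ge1$, and the averages of $c_uc_v\langle Y_k^{(u)},Y^{(v)}_{k'}\rangle$ for $k,k'\ge1$. Each average runs over distinct blocks.

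Every kernel here is multilinear in centered independent blocks, so terms using different sets of blocks are uncorrelated. A kernel of total order $r$ is averaged over at least $\{n/(5mr)\}^r$ such sets, because $\binom Nk\ge(N/k)^k$. By (A.4) and Lemma A.1, the two kinds of averages have $L^2$ norms at most
$$C\nu\|\tilde\Delta\|_F\Big(\frac kn\Big)^{1/2}\Big(\frac{C\kappa k}n\Big)^{(k-1)/2}\quad\text{and}\quad C\nu^2\,\frac rn\Big(\frac{C\kappa r}n\Big)^{(r-2)/2},\qquad r=k+k'.$$

All orders are at most $6L$. Thus the ratios $C\kappa k/n$ and $C\kappa r/n$ are at most $1/4$ when $C_0$ is large. Summing over $k\ge2$ in the first bound and over $r\ge3$ in the second gives at most
$$C(\kappa/n)^{1/2}\big(\nu\|\tilde\Delta\|_F/\sqrt n+\nu^2/n\big),$$
and $(\kappa/n)^{1/2}\le\varepsilon_n$.

*Step 4: the leading terms.* Only $\tilde\Delta$ and $Y_1$ remain. Put $\rho=\nu^2/n+\nu\|\Delta\|_F/\sqrt n$. By (A.5), replacing $\tilde\Delta$ with $\Delta$ costs $Cn^{-1/2}\rho$, and replacing $Y_1$ with $\bar\psi_a$ costs $Cm^{-1/2}\rho$.

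Finally, change the denominators $N'_u(N'_u-1)$ to $(N'_u)^2$, and insert the pairs $s\ne t$ that lie in the same block. This costs $C(\nu^2/n)\max_u(N'_u)^{-1/2}\le C\varepsilon_n\rho$. The result is $Q(\Delta,\gamma)$. ∎

**Proof of Theorem 2.1, Theorem 3.1(i) and the first claim of Theorem 2.3.** The weights $1/(mN_\ell)$ on the blocked observations differ from the uniform weights $1/n_\ell$ by a vector of squared length
$$\frac1{mN_\ell}-\frac1{n_\ell}\le\frac{CmL}{n^2}.$$
Proposition A.1 and (A.1) now give the first bound in Theorem 2.1. The second bound is (A.1) with $\gamma'=0$. Summing over pairs of populations gives (3.1).

For each fixed split, Proposition A.1 applies to the resampled statistic with $c_u=\pm1/2$ and $\Delta=0$. Hence $\hat c_\alpha=O_P(\nu^2/n)$. Consistency follows from Chebyshev's inequality. ∎

## Appendix B: Level and power

Let $\ell(s)$ be the population of observation $s$, and let $g_s\sim N(0,\Gamma_{\ell(s)})$ be independent. Put $G(\gamma)=\sum_s\gamma_sg_s$ and
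$$Q^G(\Delta,\gamma)=\|\Delta+G(\gamma)\|_F^2-\mathrm E\|G(\gamma)\|_F^2 .$$
The following is a version of the invariance principle for multilinear forms (Rotar', 1979).

**Lemma B.1.** *Suppose that Assumption (c) holds. Take a fixed number of nonrandom pairs $(\Delta,\gamma)$ with $\|\Delta\|_F^2=O(\tau/n)$ and $|\gamma_s|\le C/n_{\ell(s)}$. Along any subsequence, the vectors formed by the $(n/\tau)Q(\Delta,\gamma)$ and by the $(n/\tau)Q^G(\Delta,\gamma)$ have the same limit laws.*

*Proof.* Both vectors are bounded in $L^2$. It suffices to compare expectations of a function with three bounded derivatives, applied to a fixed linear combination.

Put $\omega_s=\sqrt n/n_{\ell(s)}$, so that $\sum\omega_s^2\le K$ and $\omega_s\le n^{-1/2}$. Up to a constant, the linear combination is
$$\sum_{s\ne t}\omega_s\omega_ta_{st}h(x_s,x_t)+\sum_s\omega_sl_s(x_s).$$
Here $|a_{st}|\le C$ and $h=\langle\psi,\psi'\rangle/\tau$. Each $l_s$ is a bounded combination of finitely many functions $\langle B,\psi\rangle/\sqrt\tau$ with $\|B\|_F\le C$.

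The squares of these linear functions are uniformly integrable. To see this, fix $\eta>0$ and write $B=B_1+B_2$, where $B_1$ lies in the eigenspaces of $\Gamma$ with eigenvalues at least $\eta\tau$ and $B_2$ is orthogonal to them. Then
$$\langle B_1,\psi\rangle^2/\tau\le C\eta^{-1}\mathrm E(h^2\mid x),\qquad\mathrm E\langle B_2,\psi\rangle^2/\tau\le C\eta ,$$
where $h$ is taken within the population in question.

Given $\eta>0$, truncate $h$ and the linear functions, take conditional expectations over a fine finite partition of each sample space, and center in each argument. This gives approximations within $\eta$ in $L^2$. They are bounded by a constant $H$ that does not depend on $n$, and they are multilinear in the vectors $f_s$ of centered cell indicators.

Extend $g_s$ to a Gaussian vector with the covariance of $(\psi_s,f_s)$. Second moments of multilinear forms depend only on covariances. Hence the approximation changes the original form and its Gaussian counterpart by at most $C\eta$ in $L^2$.

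In the approximating form, replace the $f_s$ by their Gaussian versions one at a time. Each kernel has $L^3$ norm at most $CH$, whichever of its arguments are Gaussian, by the equivalence of moments of Gaussian polynomials. The Marcinkiewicz–Zygmund inequality, applied conditionally on the $s$th vector, bounds the $L^3$ norm of the part involving that vector by $CH\omega_s$. The first two moments match, so Taylor's formula bounds the total error by $CH^3\sum\omega_s^3\to0$.

Now let $\eta\to0$. The diagonal terms needed to complete $Q^G$ have $L^2$ norm $O(\nu^2n^{-3/2})=o(\tau/n)$. ∎

**Proof of Theorems 2.2, 2.3 and 3.1(ii).** For $K=1$, put $\Theta=\|\Delta\|_F^2$. We argue along subsequences.

The variable $(n/\tau)W_0$ is a centered positive semidefinite Gaussian quadratic form. Its variance is bounded above because $\nu^2=O(\tau)$. It is bounded below because the smallest sample contributes at least $2$. We may thus assume that it converges in law to a nondegenerate variable
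$$W_\infty=\sum_{k\ge1}\lambda_k(\xi_k^2-1)+\lambda_0\xi_0 ,$$
with $\lambda_k\ge0$ and independent standard normal $\xi_k$. The distribution function of $W_\infty$ is continuous and is strictly increasing on its support, which is an interval.

Take two independent random splits, described by signs $e_{\ell a}$ and $e'_{\ell a}$. By Proposition A.1, the two resampled statistics equal sums of terms $Q(0,\gamma)$ up to $o_P(\tau/n)$. The weights are $\pm e_{\ell a}/(mN_\ell)$ for the first split and $\pm e'_{\ell a}/(mN_\ell)$ for the second. Lemma B.1 holds for every sequence of splits, so we may pass to the Gaussian versions.

In population $\ell$, the two Gaussian sums have covariance $\{1+o(1)\}\Gamma_\ell/n_\ell$. Their correlation is $N_\ell^{-1}\sum_ae_{\ell a}e'_{\ell a}$, which has mean zero and variance $1/(N_\ell-1)\to0$. Hence the two resampled statistics, multiplied by $n/\tau$, converge jointly to independent copies of $W_\infty$.

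It follows that the conditional distribution function, at each point, has mean tending to that of $W_\infty$ and variance tending to zero; this is the argument of Hoeffding (1952). Therefore $(n/\tau)(\hat c_\alpha-w_\alpha)\to0$ in probability.

If $n\Theta/\tau\to\infty$, both rejection probabilities in the theorems tend to one by Chebyshev's inequality. If $n\Theta/\tau$ is bounded, Proposition A.1, (A.1) and Lemma B.1 show that $(n/\tau)T_{n,K}$ and $(n/\tau)W$ have the same limit laws.

These laws have no atoms. Indeed, $\operatorname{Var}W\ge\operatorname{Var}W_0$, and a quadratic polynomial $X$ in Gaussian variables satisfies
$$\sup_tP\{|X-t|\le\eta(\operatorname{Var}X)^{1/2}\}\le C\sqrt\eta$$
(Carbery and Wright, 2001). The claims follow, with $W=W_0$ under the null. ∎

**Proof of Proposition 2.1.** Call a family of variables *regular* if their squares are uniformly integrable. Regularity is preserved by absolutely convex combinations. It is also preserved by products in which one factor is regular and the other is uniformly regular conditionally on the first.

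For a constant matrix $B$, diagonalization writes $x^TBx$ as a combination of squared standardized projections. The absolute values of the coefficients sum to at most the nuclear norm of $R^{1/2}BR^{1/2}$. By Hölder's inequality for Schatten norms, this is at most $\|R\|_F\|B\|_F$. So $x^TBx/(\|R\|_F\|B\|_F)$ is regular.

Put $D=\operatorname{diag}(xx^T)$. Then $\|DR\|_F^2/\|R\|_F^2$ is a convex combination of the $x_j^4$, so $\|DR\|_F/\|R\|_F$ is regular. Using primes for an independent observation from any population,
$$|\langle\psi,\psi'\rangle|\le(x^Tx')^2+|x^TD'R'x|+|x'^TDRx'|+\|DR\|_F\|D'R'\|_F .$$
The first term is $x'^TRx'$ times a variable that, given $x'$, is a squared standardized projection. Hence all four terms are regular after division by $\|R\|_F\|R'\|_F$. The same bounds give $\nu\le C\max_\ell\|R_\ell\|_F$.

It remains to show that $\|\Gamma\|_F\ge c\operatorname{tr}(R^2)$. Let $\kappa$ be a fixed bound on the marginal kurtoses. The Cauchy–Schwarz inequality gives
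$$\|\Gamma\|_F\operatorname{tr}(R^2)\ge\langle\Gamma,R\otimes R\rangle=\mathrm E\|R^{1/2}\psi R^{1/2}\|_F^2 .$$
Now $\|R^{1/2}xx^TR^{1/2}\|_F=x^TRx$ has mean $\operatorname{tr}(R^2)$, while
$$\mathrm E\|R^{1/2}DR\,R^{1/2}\|_F^2\le\kappa\|R\|^2\operatorname{tr}(R^2).$$
So $\|\Gamma\|_F\ge\operatorname{tr}(R^2)/4$ whenever $\|R\|\le\|R\|_F/(2\sqrt\kappa)$.

In the remaining case, for large $p$, condition 2 holds and $\lambda:=\|R\|\ge2$. Let $v$ be a leading unit eigenvector. Then $\langle vv^T,\psi\rangle=x^TBx$ with $B=vv^T-\lambda\operatorname{diag}(v_j^2)$, and
$$\|\Gamma\|_F\ge\operatorname{Var}(x^TBx)\ge c_1\lambda^2(v^TBv)^2=c_1\lambda^2\Big(1-\lambda\sum_jv_j^4\Big)^2 .$$
From $1=r_{jj}\ge\lambda v_j^2+c_1(1-v_j^2)$ and $v_j^2\le1/\lambda\le1/2$, we get $\lambda v_j^2\le1-c_1/2$. Hence $\|\Gamma\|_F\ge c_1^3\lambda^2/4\ge c\operatorname{tr}(R^2)$. ∎

**Proof of Corollary 2.1.** Let $y=Aw$ be as in $\mathcal C(\kappa)$, with covariance $\Sigma$, and let $a_k$ be the columns of $A$. The covariance of $\operatorname{vec}(yy^T)$ is $\Gamma^G+\Gamma'$, where $\Gamma^G$ is its value for Gaussian data and
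$$\Gamma'=\sum_k(\mathrm Ew_k^4-3)\operatorname{vec}(a_ka_k^T)\operatorname{vec}(a_ka_k^T)^T .$$
Since $|a_k^Ta_l|\le\|\Sigma\|$ and $\sum_{k,l}(a_k^Ta_l)^2=\operatorname{tr}(\Sigma^2)$,
$$\|\Gamma^G\|_F^2=2\{\operatorname{tr}(\Sigma^2)\}^2+2\operatorname{tr}(\Sigma^4),\qquad\|\Gamma'\|_F\le\kappa\|\Sigma\|\,\|\Sigma\|_F .\tag{B.1}$$
Also $\|\Gamma^G+\Gamma'\|\le(2+\kappa)\|\Sigma\|^2$.

Apply this with $y=x$. The map $Y\mapsto\operatorname{diag}(Y)R$ has rank at most $p$ and norm at most $\|R\|^{1/2}$. Under the hypotheses of the corollary, it follows that $\|\Gamma_1\|=O(1)$ and $\|\Gamma_1-\Gamma^G\|_F=O(\sqrt p)$. Hence $nW_0/\{2\operatorname{tr}(R_1^2)\}$ is asymptotically standard normal. Moreover,
$$\langle\Delta,G\rangle=O_P(\|\Delta\|_F/\sqrt n)=o_P(\|\Delta\|_F^2+p/n).$$
Proposition 2.1, Remark 2.1 and Theorem 2.3 complete the proof. ∎

## Appendix C: Proof of Theorem 2.4

We take $c_0=10^{-7}$ and put $t_0=3/\kappa\le1/2$. Let $\mathrm{Ber}_t$ be the law of $n$ independent Bernoulli$(t)$ variables, and let $\delta_0$ be the point mass at the zero vector. For signed measures, $\|\cdot\|_1$ is the total variation norm.

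### C.1. Two lemmas

**Lemma C.1.** *For large $p$, there is a signed measure $\sigma$ on $[t_0,1]$, with $H:=\|\sigma\|_1\in[1,p^{1/50}]$, such that*
$$\Big\|\int\mathrm{Ber}_t\,\sigma(dt)-\delta_0\Big\|_1\le Hp^{-2}.$$

*Proof.* Put $k_0=\lceil2\log p\rceil\le3\log p$. If $n\le k_0$, take $k=n$ and $b=1$. Otherwise take $k=k_0$ and $b=k_0/(15n)$. In both cases $2t_0\le b\le1$ and $k^2/b\le15nk_0$.

By the extremal property of Chebyshev polynomials, every polynomial $f$ of degree at most $k$ satisfies
$$|f(0)|\le\Big(\frac{\sqrt b+\sqrt{t_0}}{\sqrt b-\sqrt{t_0}}\Big)^k\sup_{[t_0,b]}|f|\le e^{4k\sqrt{t_0/b}}\sup_{[t_0,b]}|f| .$$
The exponent is at most $4(135c_0)^{1/2}\log p\le(\log p)/50$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ on $[t_0,b]$, of norm at most $p^{1/50}$, with $\int f\,d\sigma=f(0)$ for all such $f$. Taking $f=1$ shows that $H\ge1$.

Expanding the product measure gives $\mathrm{Ber}_t=\delta_0+\sum_{j=1}^nt^j\chi_j$, where $\|\chi_j\|_1\le\binom nj2^j$. The terms with $1\le j\le k$ integrate to zero. If $k=n$, we are done. Otherwise the error is at most
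$$H\sum_{j>k_0}(2enb/j)^j\le H\sum_{j>k_0}e^{-j}\le Hp^{-2}.\qquad∎$$

For a symmetric $n\times n$ matrix $\Omega$, let $f_\Omega$ be the density of $N(0,I_n+\Omega)$ with respect to $N(0,I_n)$. Put $s_\Omega(y)=(y^T\Omega y-\operatorname{tr}\Omega)/2$, which is linear in $\Omega$.

**Lemma C.2.** *If $\|\Omega\|_F$ is at most a small absolute constant, then under $N(0,I_n)$,*
$$\|s_\Omega\|_4\le C\|\Omega\|_F,\qquad\|f_\Omega-1-s_\Omega\|_4\le C\|\Omega\|_F^2,\qquad\|1/f_\Omega\|_2\le C .$$

*Proof.* In an eigenbasis of $\Omega$, with eigenvalues $\lambda_i$,
$$|\log f_\Omega-s_\Omega|\le C\sum_i\lambda_i^2(1+y_i^2).$$
This has $L^{16}$ norm at most $C\|\Omega\|_F^2$, and $\|s_\Omega\|_{16}\le C\|\Omega\|_F$. For $|r|\le8$,
$$\mathrm Ef_\Omega^r=\prod_i(1+\lambda_i)^{-r/2}\{1-r\lambda_i/(1+\lambda_i)\}^{-1/2}\le\exp(C\|\Omega\|_F^2).$$
Apply $|e^u-1-u|\le u^2(1+e^u)$ with $u=\log f_\Omega$, and then Hölder's inequality. ∎

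We also use the following theorem of Jiang and Li (2015) and Bubeck, Ding, Eldan and Rácz (2016).

**(W)** *Let $\Xi$ be an $n\times d$ matrix of independent standard normal entries. If $n^3/d\to0$, the total variation distance between the law of $\sqrt d\,(\Xi\Xi^T/d-I_n)$ and the Gaussian orthogonal ensemble (GOE) tends to zero.* The GOE here has off-diagonal variance 1 and diagonal variance 2.

### C.2. The two priors

Let $\sigma_+$ and $\sigma_-$ be the positive and negative parts of $\sigma/(2H)$. Their masses sum to $1/2$. Put
$$\theta=\frac1{4H},\qquad d=\lceil8\theta^2p\rceil,\qquad a=\theta\sqrt{\frac p{2d}} .$$
Then $d\ge p^{24/25}/2$, $a\le1/4$ and $a\to1/4$.

Each prior draws the parameters of the $p$ coordinates independently. A coordinate is *plain* with probability $1/2$, in which case $t_j=0$. Otherwise it is *masked*, and it receives a sign $\pm$ and a value $t_j\in[t_0,1]$.

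- Under the null prior, the pair $(\pm,t_j)$ has sub-probability law $\sigma_\pm(dt)$.
- Under the alternative prior, it has sub-probability law $\tfrac12(\sigma_++\sigma_-)(dt)$ for each sign.

Each coordinate also receives a standard normal loading vector $v_j$. Its dimension is $d$ for a masked coordinate and $p$ for a plain one.

Given these parameters, an observation is generated from independent variables: standard normal vectors $\xi_+,\xi_-\in\mathbb R^d$ and $\xi_0\in\mathbb R^p$, standard normal variables $g_j$ and $g_j'$, and $B_j\sim\text{Bernoulli}(t_j)$. For a small $\eta>0$, set
$$z_j=B_jg_j+\eta y_j,\qquad y_j=\begin{cases}\sqrt{3/4}\;g_j'+v_j^T\xi_\pm/(2\sqrt d),&j\text{ masked with sign }\pm,\\[3pt]\sqrt{1-a'}\;g_j'+\sqrt{a'/p}\;v_j^T\xi_0,&j\text{ plain}.\end{cases}$$
Here $a'=0$ under the null prior and $a'=a$ under the alternative prior. The variables $w_j=B_jg_j/\sqrt{t_j}$ have variance one and fourth moment $3/t_j\le\kappa$. So all these populations belong to $\mathcal C(\kappa)$.

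### C.3. The two mixtures are indistinguishable

We show that the two mixture laws of the sample are at total variation distance $o(1)$, uniformly in $\eta$. The sample is obtained from the arrays of the $B_j$ and $y_j$ by the same randomization under both priors. It therefore suffices to compare these arrays.

Let $\Xi_+$, $\Xi_-$ and $\Xi_0$ be the matrices whose rows are the latent vectors of the $n$ observations. Put
$$\Omega_\pm=\tfrac14(\Xi_\pm\Xi_\pm^T/d-I_n),\qquad\Omega_0=a(\Xi_0\Xi_0^T/p-I_n).$$
We write $\Omega'_\pm$ for the matrices $\Omega_\pm$ under the alternative.

Define $\pi_\pm=\int\mathrm{Ber}_t\,\sigma_\pm(dt)$ and $\bar\pi=(\pi_++\pi_-)/2$. Lemma C.1 gives
$$(\pi_+-\pi_-)/2=\theta\delta_0+r,\qquad\|r\|_1\le p^{-2}.\tag{C.1}$$

Condition on the latent matrices and integrate out the parameters. The $p$ columns, each an element of $\{0,1\}^n\times\mathbb R^n$, are then i.i.d. Under the two priors their laws are
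$$P_0=\tfrac12\delta_0\otimes N(0,I_n)+\pi_+\otimes N(0,I_n+\Omega_+)+\pi_-\otimes N(0,I_n+\Omega_-),$$
$$P_1=\tfrac12\delta_0\otimes N(0,I_n+\Omega_0)+\bar\pi\otimes N(0,I_n+\Omega'_+)+\bar\pi\otimes N(0,I_n+\Omega'_-).$$

Since $n\le p^{1/5}\log p$, we have $n^3/d\to0$, and (W) applies to all the latent matrices. The sum and difference of two independent GOE matrices are independent. By the choice of $a$, each of the pairs
$$\big(\Omega_++\Omega_-,\ 2\theta(\Omega_+-\Omega_-)\big)\qquad\text{and}\qquad\big(\Omega'_++\Omega'_-,\ \Omega_0\big)$$
is therefore within $o(1)$ in total variation of $\big(G_1/\sqrt{8d},\ \theta G_2/\sqrt{2d}\big)$, where $G_1$ and $G_2$ are independent GOE matrices.

We may thus couple the latent matrices so that, with probability tending to one,
$$\Omega_++\Omega_-=\Omega'_++\Omega'_-,\qquad\Omega_0=2\theta(\Omega_+-\Omega_-).\tag{C.2}$$
By Markov's inequality, we may also assume that all five matrices have Frobenius norm at most $\zeta=(n^2\log p/d)^{1/2}$. Note that
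$$p\zeta^4\le4p^{\,1+4/5-48/25}(\log p)^6\to0 .\tag{C.3}$$

Both $P_0$ and $P_1$ have first marginal $\beta=\delta_0/2+2\bar\pi$. Let $h_0$ and $h_1$ be their densities with respect to $\beta\otimes N(0,I_n)$. At each point of $\{0,1\}^n$, these densities are convex combinations of $1$ and the functions $f_\Omega$.

Replace each $f_\Omega$ by $1+s_\Omega$. By (C.1), the linear part of $\beta h_0$ is
$$\bar\pi\,s_{\Omega_++\Omega_-}+(\theta\delta_0+r)\,s_{\Omega_+-\Omega_-}.$$
By (C.2), the linear part of $\beta h_1$ is the same expression without $r$.

Pointwise, $|r|\le\bar\pi+\delta_0/4=\beta/2$, and so $\int(r/\beta)^4\,d\beta\le\|r\|_1\le p^{-2}$. Lemma C.2 now gives
$$\|h_0-h_1\|_4\le C(p^{-1/2}\zeta+\zeta^2),\qquad\|1/h_0\|_2\le C .$$
Consequently, the squared Hellinger distance satisfies
$$\int\big(\sqrt{h_0}-\sqrt{h_1}\big)^2\le\|h_0-h_1\|_4^2\,\|1/h_0\|_2\le C(\zeta^2/p+\zeta^4).$$
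Squared Hellinger distance is subadditive over products. Hence the squared total variation distance between $P_0^{\otimes p}$ and $P_1^{\otimes p}$ is at most $C(\zeta^2+p\zeta^4)$, which tends to zero by (C.3). Averaging over the coupling proves the claim.

### C.4. Membership in the two hypotheses

Under the null prior, the plain coordinates are independent of each other and of the masked ones. The masked block has the form $\Lambda^{1/2}w+\eta y$, where $\Lambda=\operatorname{diag}(t_j)$. Its correlation matrix is close to the identity, and we now make it exactly the identity.

Let $V$ be the covariance matrix of the masked part of $y$. Replace the masked block by
$$(\Lambda-\eta^2V)^{1/2}w+\eta y .$$
If $\Lambda-\eta^2V$ is not positive definite, replace the whole population by $N(0,I_p)$. In the first case the block has covariance exactly $\Lambda$, so the new population always belongs to $\mathcal P_0$.

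Fix $p$, $n$ and the parameters, and condition on all variables except the $g'_j$. The sample is then Gaussian with covariance at least $\tfrac34\eta^2I$. The replacement shifts its mean by $O(\eta^2)$, so the total variation distance tends to zero as $\eta\to0$. By dominated convergence, we can choose $\eta=\eta(p)$ so small that the null mixture changes by at most $1/p$.

Under the alternative prior, the plain and masked blocks are independent. The correlation matrix of the masked block tends to the identity as $\eta\to0$. Decreasing $\eta$ if necessary, its eigenvalues lie in $[1/2,2]$ with prior probability at least $1-1/p$.

The plain block has dimension $p'=\{1+o_P(1)\}p/2$. Its covariance is $\eta^2\{(1-a)I+aXX^T/p\}$, where the $p'\times p$ matrix $X$ has rows $v_j^T$. Standard facts about Gaussian matrices give
$$\max_j\Big|\frac{|v_j|^2}p-1\Big|=o_P(1),\qquad\frac{\|X\|^2}p\le(1+2^{-1/2})^2+o_P(1),\qquad\sum_{i\ne j}\frac{(v_i^Tv_j)^2}{p^2}=\{1+o_P(1)\}\frac p4 .$$
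With prior probability tending to one, the correlation matrix of this block therefore has eigenvalues in $[0.7,1.5]$. Its squared distance from the identity is $\{1+o_P(1)\}p/64$. Thus the population belongs to $\mathcal P_1$ with prior probability tending to one.

For any test, the average rejection probabilities under the two priors differ by $o(1)$. This proves Theorem 2.4. ∎

## Appendix D: Proofs of Theorems 2.5 and 3.2

Put $\Theta=\|R_1-R_*\|_F^2$ when $K=1$.

**Upper bound for correlation matrices.** In $\mathcal C(\kappa)$, the marginal kurtoses are at most $\kappa$. Suppose that $\|R\|\le2$ and $\kappa\le\sqrt p$. Then (B.1) gives $\mathcal N(xx^T-R)^2\le Cp$. The map $Y\mapsto\operatorname{diag}(Y)R$ has norm at most $\sqrt2$, so $\nu^2\le Cp$.

Take $m=\lceil C_0\kappa\rceil$. Since $\kappa\le p$, Assumption (a) holds for all $n\ge C\kappa\log p$. Reject when $T_{n,K}>\delta p/2$. By Theorem 2.1 or (3.1), and Chebyshev's inequality, each error probability is at most
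$$\frac Kn+\frac C{n\delta}+\frac C{(n\delta)^2}.$$
This is at most $0.1$ when $n\ge C/\delta$.

**Upper bound for covariance matrices.** Omit the pilot, use blocks of size two, and take $F(M)=M$. The resulting U-statistic is unbiased for the squared distance $\Theta$ between the covariance matrices. By (B.1) and the calculation for $V_a$ in Appendix A, $\mathcal N(S_a-\Sigma)^2\le Cp$. Lemma A.1 then bounds the standard deviation of the statistic by $C(p/n+\sqrt{p\Theta/n})$. So $n\ge C/\delta$ suffices.

**The lower bound $c/\delta$.** Let $O$ be a uniform signed permutation matrix of order $\lfloor p/2\rfloor$, and put $\varrho^2=2\delta$. Let
$$\Sigma_O=\begin{pmatrix}I&\varrho O\\\varrho O^T&I\end{pmatrix},$$
with one additional independent standard coordinate if $p$ is odd. This is a correlation matrix with eigenvalues in $[1/2,2]$, and $\|\Sigma_O-I_p\|_F^2\ge\delta p$.

The chi-square divergence of the mixture of the $N(0,\Sigma_O)^{\otimes n}$ from $N(0,I_p)^{\otimes n}$ satisfies
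$$1+\chi^2=\mathrm E\det(I-\varrho^2O)^{-n}=\mathrm E\prod_k\iota_k^{J_k},\qquad\iota_k=\tfrac12\{(1-\varrho^{2k})^{-n}+(1+\varrho^{2k})^{-n}\}.$$
Here $J_k$ is the number of cycles of length $k$. If $n\varrho^2\le1/2$, then $0\le\iota_k-1\le Cn^2\varrho^{4k}$. The joint factorial moments of the $J_k$ are at most those of independent Poisson variables with means $1/k$. Hence
$$1+\chi^2\le\exp\Big\{\sum_k(\iota_k-1)/k\Big\}\le\exp(Cn^2\delta^2).$$
So the two error probabilities cannot both be at most $0.1$ when $n\le c/\delta$. This applies to both the covariance and the correlation problem.

**Conclusion.** Theorem 2.4 gives $n_{\rm cor}>c_0\kappa\log p$ for large $p$. Together with the previous bounds, this proves Theorem 2.5.

For $K\ge2$, use the same priors for the first population and let all the others be $N(0,I_p)$. The other samples carry no information, and $\Theta\ge\|R_1-I_p\|_F^2$. Both lower bounds therefore carry over, which proves Theorem 3.2. ∎

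## References

Aitkin, M. A. (1969). Some tests for correlation matrices. *Biometrika* **56** 443–446.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* **46** 3422–3450.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* **49** 503–532.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19** 2359–2388.

Cai, T. T. and Zhang, A. (2016). Inference for high-dimensional differential correlation matrices. *J. Multivariate Anal.* **143** 107–126.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

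Chen, H., Pan, G. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.

Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* **105** 810–819.

Diakonikolas, I. and Kane, D. M. (2021). The sample complexity of robust covariance testing. arXiv:2012.15802.

Gao, J., Han, X., Pan, G. and Yang, Y. (2017). High dimensional correlation matrices: The central limit theorem and its applications. *J. R. Stat. Soc. Ser. B* **79** 677–693.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Heiny, J., Hu, X. and Seo, F. (2026). Non-Gaussian fluctuations for traces of squared sample correlation matrices in high dimensions. arXiv:2608.05871.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

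Jennrich, R. I. (1970). An asymptotic $\chi^2$ test for the equality of two correlation matrices. *J. Amer. Statist. Assoc.* **65** 904–912.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* **28** 804–847.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* **66** 4392–4418.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kullback, S. (1967). On testing correlation matrices. *J. Roy. Statist. Soc. Ser. C* **16** 80–85.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* **40** 908–940.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* **9** 511–530.

Sattler, P. and Pauly, M. (2022). Testing hypotheses about correlation matrices in general MANOVA designs. arXiv:2209.04380.

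Schott, J. R. (2005). Testing for complete independence in high dimensions. *Biometrika* **92** 951–956.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* **109** 1117–1132.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.

Zheng, S., Cheng, G., Guo, J. and Zhu, H. (2019). Test for high-dimensional correlation matrices. *Ann. Statist.* **47** 2887–2921.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

Zou, T., Yang, G., Lin, R., Tian, G.-L. and Zheng, S. (2024+). Structural testing of high-dimensional correlation matrices. *Statist. Sinica*. DOI:10.5705/ss.202024.0078.
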